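\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\HH}{\mathbb{H}}

\title{Minimal controller order for heat-heat cascades on boxes of any dimension, for almost every sensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many states a linear time-invariant controller needs to stabilize, at a large rate $\delta$, a cascade of two heat equations on a box of dimension $d\geq1$. There is one scalar boundary input, collocated with the coupling, and one scalar measurement of the driven equation. The spectral gaps and the input coefficients are assumed to obey polynomial lower bounds. For $d=1$, this only excludes a discrete set of values of the difference of the reaction coefficients.

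For almost every sensor on each line parallel to a suitable distributed sensor, we prove that the least order is $(\kappa_d+o(1))N(\delta)$, where $N(\delta)$ counts the modes decaying more slowly than $e^{-\delta t}$. The constant $\kappa_d$ depends on the dimension only. It is the value of an extremal problem for logarithmic potentials, which we solve for $d\leq2$: $\kappa_1\approx2.370$ and $\kappa_2\approx2.338$. Twice this order suffices for every sensor whose modal coefficients are nonzero and not exponentially small. Stability holds in $L^2$ and $H^1$ norms.
\end{abstract}

\section{Introduction}

Finite-dimensional output feedback for parabolic partial differential equations (PDEs) goes back to \cite{Curtain,Sakawa}. Constructive observer-based designs are given in \cite{KF,LP}, and a sufficient observer dimension is computed by a small-gain argument in \cite{GM}. Reduced-order controllers are built in \cite{PP,NP}. These results require a large enough order, and the lack of concrete bounds is pointed out in \cite{PP}. The quantitative results of \cite{Xiang,XXZ} concern the gain and the overshoot of state feedbacks.

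Heat-heat cascades are stabilized in \cite{Wang,Kang,Tang}. We study the system
\begin{subequations}\label{sys}
\begin{align}
&\partial_ty=\Delta y+ay,\qquad \partial_tz=\Delta z+bz &&\text{in }\Omega,\\
&\partial_xy=sz,\qquad \partial_xz=\chi(x')u(t) &&\text{on }\{x=0\},\\
&y=0,\qquad \partial_xz=0 &&\text{on }\{x=1\},
\end{align}
\end{subequations}
with homogeneous Neumann conditions on the other faces. Here $(x,x')\in\Omega=(0,1)\times\Omega'$, $\Omega'=\prod_{i=1}^{d-1}(0,L_i)$, and $a,b,s\in\mathbb R$ with $s\neq0$. For $d=1$, $\Omega'$ is a point and $\chi=1$. The output is $\mathcal Cy$, where the \emph{sensor} $\mathcal C$ is a real continuous linear form on $H^2(\Omega)$. This covers distributed measurements, point values for $d\leq3$, and point values of $\partial_xy$ for $d=1$. A controller of order $n$ is a real system
\begin{equation}\label{ctrl}
\dot\eta=A_c\eta+B_c\,\mathcal Cy,\qquad u=C_c\eta,\qquad \eta(t)\in\mathbb R^n .
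\end{equation}

The closest work is that of Lhachemi, Prieur and Tr\'elat \cite{LPT}, extended to longer chains in \cite{LPTN}. For $d=1$, they prove that, under modal controllability and observability conditions, every decay rate is achieved by a controller \eqref{ctrl} of sufficiently large order \cite[Theorems 1, 3, 4]{LPT}. They do not estimate this order, and they leave higher dimensions for future work.

In this paper we find the least order, asymptotically, in every dimension. Set $\mathcal H^0=L^2(\Omega)^2$ and $\mathcal H^1=\{(y,z)\in H^1(\Omega)^2\mid y|_{x=1}=0\}$. Let $n(\delta)$ be the least order of a controller for which, for some $C>0$, the closed-loop solutions satisfy
\begin{equation}\label{decay}
\|(y,z)(t)\|_Y+|\eta(t)|\leq Ce^{-\delta t}\big(\|(y,z)(0)\|_Y+|\eta(0)|\big),\qquad Y\in\{\mathcal H^0,\mathcal H^1\}.
\end{equation}
Let $N(\delta)$ be the number of open-loop eigenvalues larger than $-\delta$. The following statement summarizes Theorems~\ref{thm:up}--\ref{thm:const}.

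\begin{theorem}
There is a constant $\kappa_d$, depending only on $d$, with the following properties under the nonresonance conditions of Assumption~\ref{ass}.
\begin{enumerate}
\item Let $\mathcal C_*$ be a distributed sensor as in Lemma~\ref{lem:probe}. For $\mathcal C=\mathcal C_*$, and for $\mathcal C=\mathcal C_0+\tau\mathcal C_*$ with any sensor $\mathcal C_0$ and almost every $\tau\in\mathbb R$,
\[
\lim_{\delta\to+\infty}\frac{n(\delta)}{N(\delta)}=\kappa_d .
\]
\item For every sensor such that the residues $r_k$ of the transfer function are nonzero and satisfy $\log|r_k|=o(k)$, we have $\limsup n(\delta)/N(\delta)\leq2\kappa_d$.
\item With $c_d=\sqrt\pi\,\Gamma(\frac d2+1)/\Gamma(\frac{d+1}2)$,
\begin{equation}\label{kbar}
1\leq\kappa_d\leq\bar\kappa_d:=\sup_{0\leq X<1}\ \min_{R>1}\
\frac{c_d\int_X^Rt^{(d-1)/2}(t-X)^{-1/2}\dd t}{2\arsinh\sqrt{(R-1)/(1-X)}} .
\end{equation}
Moreover $\kappa_1=\bar\kappa_1\approx2.370$ and $\kappa_2=\bar\kappa_2\approx2.338$.
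\end{enumerate}
\end{theorem}

For the cascade of \cite{LPT}, the first item reads $n(\delta)\sim\sqrt\delta\,\sinh t_0\approx1.509\sqrt\delta$, where $t_0>0$ solves $t_0\tanh t_0=1$. The exceptional sensors may include the purely pointwise ones, for which we prove only the second item. The double eigenvalues allowed in \cite{LPT} are not treated.

Several tools come from elsewhere. The Galerkin step is the orthogonality argument of multipoint Pad\'e approximation \cite{GL}. Potentials constrained by a density of nodes were introduced in \cite{Rakhmanov,DS}, and applied to rational functions on discrete sets in \cite{BG}. Averaging over $\tau$ follows the idea of Wegner's estimate \cite{Wegner}, and ``almost every'' is modeled on prevalence \cite{HSY}. The extremal configuration for $d\leq2$ clusters closed-loop poles at one point, as in \cite{BGMO}.

Section~\ref{sec:spec} contains the spectral analysis, and Section~\ref{sec:ext} defines $\kappa_d$. The controllers are built in Section~\ref{sec:up} and their optimality is proved in Section~\ref{sec:low}. Section~\ref{sec:conc} concludes. The constant is computed in Appendix~\ref{app}.

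\section{Spectral analysis}\label{sec:spec}

\subsection{Spectrum and Riesz basis}

Let $\mathcal A(y,z)=(\Delta y+ay,\Delta z+bz)$, defined on the pairs in $H^2(\Omega)^2$ that satisfy the boundary conditions with $u=0$. Let $(e_j)_{j\in\mathbb N^{d-1}}$ be the orthonormal cosine basis of $L^2(\Omega')$ and let $\chi_j=\langle\chi,e_j\rangle$. For $m\in\mathbb N$, set $\lambda_{1,m}=a-(m+\frac12)^2\pi^2$ and $\lambda_{2,m}=b-m^2\pi^2$. We list as $\lambda_1\geq\lambda_2\geq\cdots$ the numbers
\[
\lambda_{i,m}-\pi^2\big(j_1^2L_1^{-2}+\dots+j_{d-1}^2L_{d-1}^{-2}\big),\qquad i\in\{1,2\},\ m\in\mathbb N,\ j\in\mathbb N^{d-1}.
\]
The following assumption is in force throughout.

\begin{assumption}\label{ass}
For some $c,C>0$:
\begin{enumerate}
\item[(A1)] $4(b-a)/\pi^2\neq k^2-(2m+1)^2$ for all $k,m\in\mathbb N$;
\item[(A2)] $\lambda_k-\lambda_{k+1}\geq ck^{-C}$ for all $k\geq1$;
\item[(A3)] $\chi$ is real, lies in the domain of the Neumann Laplacian of $\Omega'$, and $|\chi_j|\geq c(1+|j|)^{-C}$ for all $j$.
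\end{enumerate}
\end{assumption}

Condition (A1) says that the one-dimensional modes are simple and controllable. It implies $a\neq b$.

\begin{lemma}\label{lem:weyl}
Under (A1), condition (A2) holds for $d=1$, and for almost all $(L_i)$ when $d\geq2$. Moreover $N(\delta)=\gamma\delta^{d/2}+O(\delta^{(d-1)/2})$ for some $\gamma>0$, with $\gamma=2/\pi$ if $d=1$.
\end{lemma}

\begin{proof}
By (A1), eigenvalues with the same $j$ are uniformly separated. If $j\neq j'$, the difference is an affine function of $(L_i^{-2})$ with a coefficient of modulus at least $\pi^2$. There are $O(h^{2d})$ pairs with indices at most $h$. Hence, in a bounded set of parameters, one of their differences has modulus less than $h^{-2d-2}$ only on a set of measure $O(h^{-2})$. The Borel--Cantelli lemma gives (A2). The last claim is the usual count of lattice points in an ellipsoid.
\end{proof}

We use the following facts for $d=1$ under (A1), from \cite[Lemmas 1, 2, 4, 5]{LPT}. The eigenvectors $\phi_{i,m}=(\phi^1_{i,m},\phi^2_{i,m})$ form a Riesz basis of $\mathcal H^0$. The coordinates of the state in this basis satisfy $\dot x_{i,m}=\lambda_{i,m}x_{i,m}+\beta_{i,m}u$, with $\beta_{i,m}\neq0$ and
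\begin{equation}\label{modes}
\begin{aligned}
\phi^1_{1,m}&=\sqrt2\cos((m+\tfrac12)\pi x),&\beta_{1,m}&=\sqrt2\,s\,\frac{\coth\varrho}{\varrho},&\varrho^2&=\lambda_{1,m}-b,\\
\phi^1_{2,m}&=-s\mu_m\frac{\sinh(\varrho(1-x))}{\varrho\cosh\varrho},&\beta_{2,m}&=-\mu_m,&\varrho^2&=\lambda_{2,m}-a.
\end{aligned}
\end{equation}
Here $\mu_0=1$ and $\mu_m=\sqrt2$ for $m\geq1$. For any $d$, the products $\phi_{i,m}e_j$ thus form a Riesz basis of eigenvectors of $\mathcal A$, with eigenvalues $\lambda_k$.

\subsection{Transfer function and closed-loop spectrum}

Let $\varphi(x,x')=(x-x^2/2)\chi(x')$. The transfer function $G(\lambda)$ is obtained by applying $\mathcal C$ to the first component of $(\lambda-\mathcal A)^{-1}(0,(\Delta+b-\lambda)\varphi)$. The Riesz basis property gives
\begin{equation}\label{Gbound}
|G(\lambda)|\leq\frac{C(1+|\lambda|)^2}{\min_k|\lambda-\lambda_k|},\qquad
r_k:=\operatorname{Res}_{\lambda_k}G=\beta_{i,m}\,\chi_j\,\mathcal C(\phi^1_{i,m}e_j).
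\end{equation}
In particular $r_k$ grows at most polynomially. With \eqref{ctrl} we associate
\[
q=\det(\lambda-A_c),\qquad p=-q\,C_c(\lambda-A_c)^{-1}B_c,\qquad f=q+pG .
\]
Up to a constant factor, every real pair with $\deg p<\deg q=n$ arises in this way, by the companion realization.

\begin{lemma}\label{lem:cl}
Consider the property: $f$ has no zero in $\{\re\lambda>-\delta\}$ and has a pole at every $\lambda_k>-\delta$. It is necessary for \eqref{decay}, and it implies \eqref{decay} with any rate less than $\delta$.
\end{lemma}

\begin{proof}
The map $(y,z)\mapsto(y-sx(1-x)z,z)$ is an isomorphism of $\mathcal H^0$ and of $\mathcal H^1$. It transforms $\mathcal A$ into the selfadjoint operator corresponding to $s=0$, plus a first-order term. So $\mathcal A$ has compact resolvent and generates an analytic semigroup. Its graph norm is equivalent to the $H^2$ norm, and $[\mathcal H^0,D(\mathcal A)]_{1/2}=\mathcal H^1$.

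In the variables $(y,z-\varphi u,\eta)$, the closed-loop generator is a relatively bounded finite-rank perturbation of $\operatorname{diag}(\mathcal A,0)$. It therefore has compact resolvent and generates an analytic semigroup too. Its growth bound equals its spectral abscissa on $\mathcal H^0\times\mathbb R^n$ and on $D(\mathcal A)\times\mathbb R^n$, hence on $\mathcal H^1\times\mathbb R^n$ by interpolation.

This generator is also a rank-one perturbation of the triangular one obtained for $B_c=0$, with perturbation determinant $f/q$. By the Weinstein--Aronszajn formula \cite[Theorem IV.6.2]{Kato}, the multiplicity of $\lambda$ as an eigenvalue changes by the order of $f/q$ at $\lambda$. It thus equals the order of $f$ at $\lambda$, plus one if $\lambda$ is some $\lambda_k$.
\end{proof}

\subsection{A sensor with residues of almost constant sign}

\begin{lemma}\label{lem:probe}
There is $c_0\in H^2(0,1)$ with $c_0(1)=0$, $(b-a)c_0(0)c_0'(0)>0$, and $\int_0^1c_0\phi^1_{i,m}\neq0$ for all $i,m$. For any such $c_0$, the residues $r_k^*$ of the sensor $\mathcal C_*y=\int_\Omega c_0(x)\chi(x')y$ satisfy $|r_k^*|\geq ck^{-C}$. They change sign $O(\delta^{(d-1)/2})$ times for $k\leq N(\delta)$.
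\end{lemma}

\begin{proof}
Existence follows from Baire's theorem. Integrating by parts twice in \eqref{modes}, we get as $m\to\infty$
\[
\beta_{1,m}\int_0^1c_0\phi^1_{1,m}\sim-\frac{s(b-a)c_0'(0)}{(m\pi)^4},\qquad
\beta_{2,m}\int_0^1c_0\phi^1_{2,m}\sim-\frac{2sc_0(0)}{(m\pi)^2}.
\]
These numbers have the same sign for $m\geq m_0$, and $r_k^*$ is obtained by multiplying them by $\chi_j^2$. Only $O(\delta^{(d-1)/2})$ eigenvalues larger than $-\delta$ have $m<m_0$.
\end{proof}

\section{Rescaled spectrum and extremal problem}\label{sec:ext}

\subsection{Rescaling}

Since $n(\delta)$ is nondecreasing and $N(\delta+1)\sim N(\delta)$, we let $\delta\to\infty$ through the integers. We write $N=N(\delta)$ and use the variable $w=\lambda/\delta$. The \emph{nodes} are $w_k=\lambda_k/\delta$, and $\HH=\{\re w>-1\}$. From now on $G$ stands for $\delta G(\delta w)$, whose residues are still $r_k$, and $p$ is rescaled accordingly. Constants $c,C$ do not depend on $\delta$.

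Counting measures are always divided by $N$. By Lemma~\ref{lem:weyl}, that of the nodes converges to the measure $\sigma$ on $(-\infty,0]$ with $\sigma([-X,0])=X^{d/2}$. We set
\[
M=\delta^{1/(4d)},\qquad J=\{k\mid|w_k|\leq M\},\qquad A_I(w)=\prod_{k\in I}(w-w_k).
\]
By (A2), the nodes indexed by $J$ are $3\varepsilon$-separated, where $\varepsilon=\delta^{-C_0}$ for a fixed $C_0$.

Let $\Pi$ be a polynomial with leading coefficient $\pm1$ and a simple zero midway between any two consecutive nodes of $J$ where $r^*_k$ changes sign. By Lemma~\ref{lem:probe}, $\deg\Pi=O(N\delta^{-1/4})$. For the right choice of sign,
\begin{equation}\label{Pi}
0<\Pi(w_k)r_k^*=e^{o(N)}\quad\text{uniformly for }k\in J,
\end{equation}
and $|\Pi|\leq e^{o(N)}$ on bounded sets.

We write $U^\mu(w)=\int\log|w-t|\dd\mu(t)$ and $\mu_P=\frac1{2\pi}\Delta P$. Let $\mathcal L_\nu$ be the class of subharmonic functions $P\not\equiv-\infty$ on $\mathbb C$ with $\limsup_{w\to\infty}P(w)/\log|w|\leq\nu$. Up to constants, these are the potentials of measures of mass at most $\nu$, with the kernel $\log|1-w/t|$ for $|t|>1$. ``Symmetric'' refers to complex conjugation.

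We write $p\rightsquigarrow P$ if $N^{-1}\log|p|\to P$ in $L^1_{\rm loc}$. By discretizing $\mu_P$, every $P\in\mathcal L_\nu$ is such a limit of polynomials of degree at most $\nu N$.

We use the compactness theorem for subharmonic functions \cite[Theorems 3.2.12, 3.2.13]{Hormander}. A sequence $u_\delta$ that is locally bounded above on a domain either tends to $-\infty$ locally uniformly, or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic $u$. In the second case $\mu_{u_\delta}\to\mu_u$, and the convergence is locally uniform where the $u_\delta$ are harmonic. Also, $\limsup u_\delta(w_\delta)\leq u(w)$ whenever $w_\delta\to w$ (Hartogs' lemma).

\begin{lemma}\label{lem:nodes}
(i) Suppose that the nodes indexed by $I=I_\delta$ stay bounded and that their counting measure tends to $\rho$. Then $U^\rho$ is continuous and
\[
N^{-1}\sum_{k\in I}\log\max(|w-w_k|,\varepsilon)\to U^\rho(w)\quad\text{locally uniformly in }\mathbb C.
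\]
(ii) For every $\nu$ there is $C$ such that, for large $\delta$, every polynomial $p$ of degree at most $m\leq\nu N$ satisfies
$|p(w)|\leq e^{CN}(1+|w|)^m\max_{|w_k|\leq C}|p(w_k)|$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:weyl}, an interval of length $r\leq1/2$ in a fixed bounded set contains $O(N(r^{1/2}+\delta^{-1/2}))$ nodes. The nodes within distance $r$ of $w$ thus contribute $O(r^{1/2}|\log r|+\delta^{-1/2}\log\delta)$ to the normalized sum. Truncating the kernel at $r$ gives (i). The same estimate gives $|A_I'(w_k)|\geq e^{-CN}$ for $k\in I=\{1,\dots,m+1\}$, so (ii) follows by Lagrange interpolation.
\end{proof}

\subsection{Definition of the constant}

We call $(P,Q,K)$ \emph{admissible of mass $\nu$} if:
\begin{itemize}
\item $K\subset(-\infty,-1)$ is a finite union of nondegenerate closed intervals, one of them unbounded;
\item $Q=U^\alpha$, where $\alpha$ is a symmetric positive measure of mass $\nu$ with compact support in $\{\re w<-1\}\setminus\mathbb R$;
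\item $P\in\mathcal L_{\nu'}$ for some $\nu'<\nu$, and $\mu_P\geq\sigma$ on $(-\infty,0]\setminus K$;
\item $\inf_{[-1,0]}(P-Q)>\sup_K(P-Q)$.
\end{itemize}
We define $\kappa_d$ as the infimum of the admissible masses. Clearly $\kappa_d\geq1$, and $\kappa_d<\infty$ by Appendix~\ref{app}. The next lemma relaxes the regularity requirements.

\begin{lemma}\label{lem:relax}
Let $P,Q\in\mathcal L_\nu$, with $Q$ symmetric and harmonic in $\HH$. Assume that $P\geq Q$ on $(-1,0]$ and that $\mu_P\geq\sigma$ on $(-1,0]\cup\{P>Q\}$. Then $\kappa_d\leq\nu$.
\end{lemma}

\begin{proof}
Let $\Xi=(w+1)^2+1$. The function $B=\log|w+2|-\frac12\log|\Xi|$ is positive on $(-1,0]$ and negative on $(-\infty,-1)$. Fix $\theta\in(0,1/2)$, and set $I_\theta=[-1+\theta,0]$ and $5\epsilon=\theta\min_{I_\theta}B$.

We can write $Q=c+\int\log|1-(w+1-\theta)\zeta|\dd\hat\alpha(\zeta)$, where $\hat\alpha$ has compact support in $\{\re\zeta\leq0\}$. Adding an atom at $0$, we give $\hat\alpha$ the mass $\nu+\theta$. Translate its parts in the upper and lower half-planes vertically away from $\mathbb R$, splitting its real part equally. For a small translation, the new function $Q_1$ satisfies $Q_1\geq Q$ on $\mathbb R$ and $Q_1\leq Q+\epsilon$ on $I_\theta$. The measure $\mu_{Q_1}$ has mass $\nu+\theta$ and compact support in $\{\re w\leq-1+\theta\}\setminus\mathbb R$.

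On $\mathbb R$, the function $P-Q_1$ is upper semicontinuous and at most $C-\frac\theta2\log(2+|w|)$. So
\[
E=[-1,0]\cup\{w\leq0\mid P-Q_1\geq\epsilon\}
\]
is compact, and $\mu_P\geq\sigma$ on $E$. Let sets $K$ of the required form increase to $(-\infty,0]\setminus E$, and let $\sigma'$ be the restriction of $\sigma$ to the complement of $K\cup E$. Its mass tends to $0$. Since the density of $\sigma$ is in $L^{3/2}_{\rm loc}$, $U^{\sigma'}/\log(2+|w|)\to0$ uniformly. For $K$ large, $P+U^{\sigma'}-Q_1$ is thus at most $2\epsilon$ on $K$ and at least $-2\epsilon$ on $I_\theta$.

Set $P_2=P+U^{\sigma'}+\theta\log|w+2|$ and $Q_2=Q_1+\frac\theta2\log|\Xi|$. Then $P_2-Q_2\leq2\epsilon$ on $K$ and $P_2-Q_2\geq3\epsilon$ on $I_\theta$. Compose both functions with $w\mapsto(1-2\theta)w$, divide them by $(1-2\theta)^{d/2}$, and add a common constant. This gives an admissible triple of mass $(\nu+2\theta)(1-2\theta)^{-d/2}$. Let $\theta\to0$.
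\end{proof}

\section{Output-feedback}\label{sec:up}

Fix an admissible triple of mass $\nu$ and let $n=2\lceil\nu N/2\rceil$. Let $D$ be a real monic polynomial of degree $n$ whose zeros lie in the support of $\alpha$ and have counting measure tending to $\alpha$. Then $N^{-1}\log|D|\to Q$ locally uniformly on $\mathbb R$, and
\begin{equation}\label{D}
e^{-CN}\leq|D(w)|(1+|w|)^{-n}\leq e^{CN}\quad\text{on }\HH\cup\mathbb R .
\end{equation}

\subsection{Selection of the modes}

\begin{lemma}\label{lem:fekete}
Let $(m_k)_{k\in J}$ be weights with $0<m_k\leq e^{o(N)}$, and $m_k\geq e^{-o(N)}$ for $w_k$ in any bounded set. For large $\delta$, there is $I\subset J$ of cardinality $n$ containing all $k$ with $w_k\geq-1-1/M$, with the following property. For a real multiple $R$ of $A_I/D$, and $\ell_j=R/(R'(w_j)(w-w_j))$,
\begin{equation}\label{fek}
\sqrt{m_k}\,|\ell_j(w_k)|\leq\sqrt{m_j},\qquad \sqrt{m_j}\,|R'(w_j)|\geq1,\qquad \sqrt{m_k}\,|R(w_k)|\leq2M
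\end{equation}
for all $j\in I$ and $k\in J$.
\end{lemma}

\begin{proof}
Choose $I$ maximizing $|\det(\sqrt{m_k}\,w_k^i/D(w_k))_{k\in I,\,0\leq i<n}|$. The $\ell_j$ are the Lagrange basis of $\{p/D\mid\deg p<n\}$ on $I$, so Cramer's rule gives the first inequality. Normalize $R$ by $\min_{j\in I}\sqrt{m_j}|R'(w_j)|=1$. The third inequality then follows from the first one, applied to a minimizing $j$.

Suppose that, along a subsequence, some $k\notin I$ has $w_k\geq-1-1/M$. We may assume $w_k\to x_0\in[-1,0]$. Let $O=(-\infty,0]\setminus K$, and let $I_0$ index the nodes outside $K$. The function $P_0=P-U^{\sigma|_O}$ belongs to $\mathcal L_{\nu'-\sigma(O)}$. Choose polynomials $p_0\rightsquigarrow P_0$ of degree at most $(\nu'-\sigma(O))N$. By the submean inequality for $P_0$, after translating $p_0$ by a complex number tending to $0$, we have $\liminf N^{-1}\log|p_0(w_k)|\geq P_0(x_0)$. Set
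\[
T=\frac{A_{I_0}\,p_0}{(w-w_k)D}.
\]
Its numerator $TD$ has degree at most $(\nu'+o(1))N<n$. By Lemma~\ref{lem:nodes},
\[
N^{-1}\log|T(w_k)|\geq(P-Q)(x_0)-o(1).
\]
The function $T$ vanishes at the other nodes outside $K$. On $K$ we have $N^{-1}\log|T|\leq\sup_K(P-Q)+o(1)$. This follows from Hartogs' lemma on bounded parts of $K$, and from \eqref{D} and $\nu'<\nu$ near infinity. But the first inequality in \eqref{fek} gives $\sqrt{m_k}|T(w_k)|\leq\sum_{j\in I}\sqrt{m_j}|T(w_j)|$. This contradicts the last admissibility condition.
\end{proof}

We also use two filters of degree $o(N)$. With $\Xi=(w+1)^2+1$, let
\[
l=\lceil N/\sqrt{\log\delta}\,\rceil,\qquad S=(w+2)^{2l}\,\Xi^{-l},\qquad W=\Pi\,\Xi^{-l}.
\]
On $\HH$ we have $|w+2|^2\geq|w+1|^2+1\geq|\Xi|$. Also $(w+2)^2/\Xi=1+2(w+1)/\Xi$. Hence
\begin{equation}\label{S}
|S|\geq1\ \text{ on }\HH,\qquad |S(w_k)|\leq e^{-l/M}\ \text{ for }k\in J\setminus I,
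\end{equation}
and $e^{-l/M}$ is smaller than any power of $1/\delta$. For $k\notin J$ and large $\delta$ we have $|W(w_k)|\leq|w_k|^{-l}$. Therefore
\begin{equation}\label{tail}
\sum_{k\notin J}|W(w_k)r_k|\leq e^{-cN\sqrt{\log\delta}} .
\end{equation}

\subsection{Almost every output operator}

\begin{theorem}\label{thm:up}
Under Assumption~\ref{ass}, let $\mathcal C_0$ be any sensor. For almost every $\tau$, the sensor $\mathcal C_0+\tau\mathcal C_*$ satisfies $\limsup n(\delta)/N(\delta)\leq\kappa_d$.
\end{theorem}

\begin{proof}
The residues are $r_k=r_k^0+\tau r_k^*$. By \eqref{Pi}, Lemma~\ref{lem:fekete} applies to $m_k=W(w_k)r_k^*$. Let $V$ be the space of real rational functions $p/(D\Xi^l)$ with $\deg p<n+2l$. We endow it with the inner product $\sum_{k\in J}m_kT(w_k)\tilde T(w_k)$.

The bilinear form $\sum_{k\in J}W(w_k)r_kT(w_k)\tilde T(w_k)$ is represented on $V$ by $\mathcal M_\delta+\tau$, where $\mathcal M_\delta$ is selfadjoint and independent of $\tau$. The set of $\tau$ within $\delta^{-d-2}$ of the spectrum of $-\mathcal M_\delta$ has measure $O(N\delta^{-d-2})$, which is summable. So, for almost every $\tau$, $\|(\mathcal M_\delta+\tau)^{-1}\|\leq\delta^{d+2}$ for large $\delta$.

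Let $b_k$ be the residue of $1/R$ at $w_k$. It vanishes for $k\notin I$, and $\sum_{k\in I}b_k^2/m_k\leq n$ by \eqref{fek}. Hence there is $T\in V$ with $\|T\|\leq\delta^{d+2}\sqrt n$ such that the numbers $v_k=W(w_k)r_kT(w_k)-b_k$ satisfy
\begin{equation}\label{gal}
\sum_{k\in J}v_k\tilde T(w_k)=0\qquad\text{for all }\tilde T\in V .
\end{equation}
Define
\[
E_1=\sum_{k\in J}\frac{v_k}{w-w_k},\qquad E_2=\sum_{k\notin J}\frac{v_k}{w-w_k}.
\]
Lemma~\ref{lem:nodes}(ii), \eqref{D} and \eqref{fek} give $|T|\leq e^{CN}$ on $\mathbb R$ and $|R|\leq e^{CN}$ on $\HH$. By \eqref{tail}, the second series converges and $RE_2\to0$ uniformly on $\HH$.

For fixed $w$, the function $t\mapsto((RS)(w)-(RS)(t))/(w-t)$ lies in the complexification of $V$. Since $R$ vanishes at the nodes of $I$, \eqref{gal} gives
\begin{equation}\label{key}
RSE_1=\sum_{k\in J\setminus I}\frac{v_kR(w_k)S(w_k)}{w-w_k}.
\end{equation}
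In this sum, $|v_kR(w_k)|=|r_k/r_k^*|\,m_k|T(w_k)R(w_k)|\leq\delta^C$, and $|w-w_k|\geq1/M$ for $w\in\HH$. By \eqref{S}, $RE_1\to0$ uniformly on $\HH$.

We now define the controller. With $Z=D\Xi^{2l}$, set
\begin{equation}\label{pq}
p=ZTW,\qquad q=Z\Big(\frac1R+E_1+E_2-TWG\Big).
\end{equation}
Then $p$ is a real polynomial of degree less than $\deg Z$. The residues of $q$ cancel, so $q$ is entire. By \eqref{Gbound} and (A2), it grows polynomially on the circles centered at $0$ that pass midway between consecutive nodes. It is thus a real polynomial. Along the positive axis, $q/Z\to1/R(\infty)\neq0$, so $\deg q=\deg Z=n+4l$. Finally,
\[
q+pG=\frac ZR\,(1+RE_1+RE_2).
\]
For large $\delta$, this function has no zero in $\HH$ and has a pole at each node of $\HH$. Lemma~\ref{lem:cl} gives $n(\delta-1)\leq(\nu+o(1))N$. We conclude by using a sequence of admissible masses tending to $\kappa_d$.
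\end{proof}

\subsection{Extension to pointwise measurements}

Replacing the Galerkin step by interpolation removes the parameter $\tau$, at the cost of a factor two.

\begin{theorem}\label{thm:all}
Under Assumption~\ref{ass}, let $\mathcal C$ be a sensor with $r_k\neq0$ for all $k$ and $\log|r_k|=o(k)$. Then $\limsup n(\delta)/N(\delta)\leq2\kappa_d$.
\end{theorem}

\begin{proof}
Take now $W=\Xi^{-l}$, which also satisfies \eqref{tail}. Apply Lemma~\ref{lem:fekete} to $m_k=|W(w_k)r_k|$. With $b_k$ as before, set
\[
T=\sum_{j\in I}\frac{b_j}{W(w_j)r_j}\,\ell_j ,
\]
and define $v_k$ and $E_2$ as before. Then $v_k=0$ for $k\in I$, and $\sqrt{m_k}|T(w_k)|\leq n$ for $k\in J$ by \eqref{fek}. The product $B=\prod_{w_j>-1}(w+2+w_j)/(w-w_j)$ has modulus at least $1$ in $\HH$ and at most $1$ outside. In place of \eqref{key}, define $E_1$ by
\[
RSB\,E_1=\sum_{k\in J\setminus I}\frac{v_k(RSB)(w_k)}{w-w_k}.
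\]
Since $|v_kR(w_k)|\leq2nM$, we again have $RE_1\to0$ and $RE_2\to0$ uniformly on $\HH$. The polynomial $Z=(D\Xi^l)^2RSB$ has degree $2n+4l$ and no zero in $\HH$. With this $Z$, the residues of $q$ in \eqref{pq} still cancel, and the previous proof ends in the same way.
\end{proof}

\begin{remark}
By \eqref{modes}, \eqref{Gbound} and the Borel--Cantelli lemma, $|r_k|\geq ck^{-C}$ for almost every location of a pointwise sensor (of $y$ if $d\leq3$, or of $\partial_xy$ if $d=1$). Theorem~\ref{thm:all} then applies, and it gives decay in $\mathcal H^0$ as well as in $\mathcal H^1$.
\end{remark}

\section{Optimality of the order}\label{sec:low}

\subsection{Limits of characteristic functions}

Along a sequence $\delta\to\infty$, let $p,q$ be real polynomials of degree at most $\nu N$, with
\begin{equation}\label{norm}
\max_{|w|\leq1}(|p|+|q|)=1,\qquad f=q+pG .
\end{equation}
For $X>0$, let $A=\prod_{|w_k|\leq X}(w-w_k)$. By \eqref{Gbound}, $fA$ is holomorphic and locally bounded by $e^{CN}$ in $\{|w|<X\}$. After a diagonal extraction, $p\rightsquigarrow P$ and $f\rightsquigarrow F$, where $P$ is subharmonic and $F+U^{\sigma|_{[-X,0]}}$ is subharmonic in $\{|w|<X\}$ for every $X$. At this stage either limit may be identically $-\infty$. Both are symmetric, upper semicontinuous and at most $\nu\log^+|w|$.

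Apply Hartogs' lemma to $fA$ and Lemma~\ref{lem:nodes}(i) to $A$. Since $(fA)(w_k)=r_kp(w_k)A'(w_k)$, we obtain
\begin{align}
\limsup N^{-1}\log|f(w_\delta)|&\leq F(w)&&\text{if }w_\delta\to w\text{ and }\min_k|w_\delta-w_k|\geq\varepsilon,\label{h1}\\
\limsup N^{-1}\log|r_kp(w_k)|&\leq F(w)&&\text{if }w_k\to w .\label{h2}
\end{align}
The next lemma is the main step. It says that, for almost every sensor, the poles of $pf$ are asymptotically compensated by nearby zeros, whatever the controller.

\begin{lemma}\label{lem:sub}
Let $\mathcal C=\mathcal C_0+\tau\mathcal C_*$. For almost every $\tau$, all limits $P,F\not\equiv-\infty$ obtained in this way are such that $P+F$ is subharmonic in $\mathbb C$.
\end{lemma}

\begin{proof}
A \emph{test} consists of a closed disc $B$ centered on $\mathbb R$, a real polynomial $h(w)$, a real polynomial $\psi$ in $(\re w,\operatorname{Im}w)$, and a number $\epsilon>0$, all with rational parameters. Fix discs $B_\delta\to B$, centered on $\mathbb R$, whose boundaries are at distance at least $\varepsilon$ from the nodes. Call $\tau$ \emph{bad at level $\delta$} if there are real polynomials $p,q$ such that $\hat p=pe^{Nh}$ and $\hat f=(q+pG)e^{Nh}$ satisfy
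\begin{equation}\label{bad}
\max_{w_k\in B_\delta}|\hat p(w_k)|\geq1,\qquad |\hat p|\leq e^{N\psi}\ \text{ and }\ |\hat f|\leq e^{-N(\psi+2\epsilon)}\ \text{ on }\partial B_\delta .
\end{equation}
For two bad values $\tau_1,\tau_2$, the residue theorem gives
\[
\frac1{2\pi i}\oint_{\partial B_\delta}\Pi\,(\hat p_2\hat f_1-\hat p_1\hat f_2)\dd w
=(\tau_1-\tau_2)\sum_{w_k\in B_\delta}\Pi(w_k)r_k^*\,\hat p_1(w_k)\hat p_2(w_k).
\]
The left-hand side has modulus at most $e^{-2\epsilon N+o(N)}$. By \eqref{Pi}, the sum is an inner product on a space of dimension $m=O(N)$, in which $\hat p_1,\hat p_2$ have norms at least $e^{-o(N)}$. If $|\tau_1-\tau_2|\geq e^{-\epsilon N}$, the cosine of their angle therefore has modulus at most $e^{-\epsilon N+o(N)}$.

For large $\delta$ there cannot be $m+1$ bad values separated in this way, since the Gram matrix of the normalized vectors would be invertible. So the bad set is covered by $m$ intervals of length $2e^{-\epsilon N}$. There are countably many tests. By the Borel--Cantelli lemma, almost every $\tau$ is bad at only finitely many levels for each of them.

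Fix such a $\tau$ and suppose that $U=P+F$ is not subharmonic. Then $U$ minus some harmonic polynomial has a larger maximum on some disc than on its boundary. This persists after adding $\theta|w|^2$ with $\theta>0$ small. An interior maximum point $x_0$ of the resulting function is real, because $U$ is subharmonic off $\mathbb R$. Averaging with the reflected inequality, we find a real polynomial $h$ such that $U+2\re h\leq-\theta|w-x_0|^2$ near $x_0$, with equality at $x_0$. Adding a small constant and perturbing, we get rational $B$ and $h$ with
\begin{equation}\label{max}
\max_B\,(U+2\re h)>0>\max_{\partial B}\,(U+2\re h).
\end{equation}
By semicontinuity, there are rational $\psi$ and $\epsilon$ with $P+\re h<\psi<-F-\re h-2\epsilon$ on $\partial B$. Hartogs' lemma and \eqref{h1} give the two boundary inequalities of \eqref{bad} for large $\delta$.

So the first inequality of \eqref{bad} fails for large $\delta$. The residues $r_k\hat p(w_k)^2$ of $\hat p\hat f$ in $B_\delta$ are then $O(\delta^C)$. By Cauchy's formula, $\hat p\hat f=O(\delta^C)$ locally uniformly in the interior of $B\setminus\mathbb R$. Hence $U+2\re h\leq0$ almost everywhere in $B$. This function is everywhere the limit of its averages on small discs, so we have contradicted \eqref{max}.
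\end{proof}

\subsection{Lower bound}

\begin{theorem}\label{thm:low}
Under Assumption~\ref{ass}, let $\mathcal C_0$ be any sensor. For almost every $\tau$, the sensor $\mathcal C_0+\tau\mathcal C_*$ satisfies $n(\delta)/N(\delta)\to\kappa_d$. The same holds for $\mathcal C_*$ itself.
\end{theorem}

\begin{proof}
The last claim follows from the first with $\mathcal C_0=0$, since multiplying a sensor by $\tau\neq0$ does not change $n(\delta)$. By Theorem~\ref{thm:up}, only the lower bound remains.

Take $\tau$ as in Lemma~\ref{lem:sub}. By the Borel--Cantelli lemma, we may also assume that $|r_k|\geq ck^{-2}|r_k^*|$ for all $k$. The factor $r_k$ can then be dropped from \eqref{h2}. Suppose that $n(\delta)\leq\nu N$ along a sequence. Normalize the corresponding $p,q$ by \eqref{norm} and extract limits $P,F$. We show that $\kappa_d\leq\nu$.

\emph{Slow modes.} If $F\equiv-\infty$, then \eqref{h2} and Lemma~\ref{lem:nodes}(ii) give $P\equiv-\infty$. Then $N^{-1}\log|q|\to-\infty$ locally uniformly off $\mathbb R$, hence in $\mathbb C$, contradicting \eqref{norm}. So $F\not\equiv-\infty$.

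By Lemma~\ref{lem:cl}, $fA$ has no zero in $\HH\cap\{|w|<X\}$. Thus $F$ is continuous in $\HH$, $\mu_F=-\sigma$ there, and \eqref{h2} is an equality for $w\in(-1,0]$. By Hartogs' lemma for $p$,
\begin{equation}\label{slow}
P\geq F>-\infty\quad\text{on }(-1,0].
\end{equation}

\emph{Cancelled modes.} We claim that
\begin{equation}\label{sat}
\mu_P\geq\sigma\quad\text{on }\{P>F\}.
\end{equation}
Call a node \emph{free} if $p$ has no zero within distance $\varepsilon$ of it. After extraction, the counting measure of the free nodes tends to some $\rho\leq\sigma$. By the separation of the nodes, $\mu_P\geq\sigma-\rho$.

Let $I$ be a compact interval. In a large disc whose boundary is $\mu_P$-null, $N^{-1}\log|p|$ is the potential of the zeros lying in the disc, plus a harmonic function that converges locally uniformly. Exchange the sums over nodes and zeros and apply Lemma~\ref{lem:nodes}(i). This gives
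\[
N^{-2}\sum_{w_k\in I\text{ free}}\log|p(w_k)|\to\int_IP\dd\rho .
\]
By \eqref{h2} and upper semicontinuity, this limit is at most $\int_IF\dd\rho$. Since $I$ is arbitrary, $P\leq F$ holds $\rho$-almost everywhere. This proves \eqref{sat}.

\emph{Reduction to the extremal problem.} By Lemma~\ref{lem:sub}, $U=P+F\in\mathcal L_{2\nu}$. In $\HH$ we have $0\leq\mu_U=\mu_P-\sigma$. Let $U_1$ be the potential of $\mu_U|_\HH$. We can then write
\[
P=P_1+\tfrac12U_1,\qquad U=2Q+U_1,
\]
with $P_1,Q\in\mathcal L_\nu$, and $Q$ symmetric and harmonic in $\HH$. We have $\mu_{P_1}=\sigma+\frac12\mu_U\geq\sigma$ in $\HH$, and $\mu_{P_1}=\mu_P$ outside $\HH$. Moreover $P_1-Q=\frac12(P-F)$ wherever $U$ is finite, in particular on $(-1,0]$ and $\sigma$-almost everywhere. By \eqref{slow} and \eqref{sat}, Lemma~\ref{lem:relax} applies to $(P_1,Q)$ and gives $\kappa_d\leq\nu$.
\end{proof}

\section{Conclusion}\label{sec:conc}

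Under Assumption~\ref{ass} and for almost every sensor, rapid stabilization of the cascade \eqref{sys} requires asymptotically $\kappa_d$ controller states per slow mode. This number does not depend on the coefficients, the side lengths or the actuator profile. We have not determined the value of $\kappa_d$ for $d\geq3$, nor the exact asymptotic order for a purely pointwise sensor.

\appendix
\section{Appendix: Computation of the constant}\label{app}

\begin{theorem}\label{thm:const}
For every $d\geq1$ we have $\kappa_d\leq\bar\kappa_d<\infty$. Equality $\kappa_d=\bar\kappa_d$ holds for $d=1,2$.
\end{theorem}

For $t>0$ let $h_t(w)=\re\,(t+w)^{-1/2}$, which vanishes on $(-\infty,-t)$. Let $g_R$ be the Green function of $\mathbb C\setminus(-\infty,-R]$, extended by zero. For $-R<v\leq0$, differentiation in $R$ gives
\begin{equation}\label{green}
g_R(w,v)=\log\left|\frac{\sqrt{R+w}+\sqrt{R+v}}{\sqrt{R+w}-\sqrt{R+v}}\right|=\int_0^Rh_t(w)h_t(v)\dd t .
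\end{equation}
Also $\int h_t\dd\sigma=c_dt^{(d-1)/2}$. The numerator and the denominator in \eqref{kbar} are therefore
\[
\Sigma_R(X)=\int g_R(-X,\cdot)\dd\sigma,\qquad \Lambda_R(X)=g_R(-X,-1).
\]
Let $k(X)=\min_{R>1}\Sigma_R(X)/\Lambda_R(X)$. The choice $R=2$ shows that $\bar\kappa_d=\sup k$ is finite. For $\kappa>0$, the function $R\mapsto\kappa\Lambda_R(X)-\Sigma_R(X)$ is maximal at the root $R_\kappa$ of
\begin{equation}\label{root}
\kappa=c_dR^{(d-1)/2}\sqrt{R-1}.
\end{equation}
This root increases with $\kappa$ and does not depend on $X$. From now on $\kappa=\bar\kappa_d$.

\begin{proof}[Proof of the inequality]
Let $R=R_\kappa$ and $\Psi=\kappa g_R(\cdot,-1)-\int g_R(\cdot,v)\dd\sigma(v)$. Since $\kappa\geq k(X)$, we have $\Psi\geq0$ on $(-1,0]$. Also $\Psi=0$ on $(-\infty,-R]$, and $\mu_\Psi$ is the sum of $\sigma|_{(-R,0]}$, of the mass $-\kappa$ at $-1$, and of a measure on the slit. In the coordinate $w=-R-\xi^2$, $\xi>0$, the Poisson kernel of the half-plane and \eqref{root} show that this last measure has density
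\begin{equation}\label{dens}
\frac{2\kappa}{\pi\sqrt{R-1}}\left(\frac{R-1}{R-1+\xi^2}-\int\frac{R+v}{R+v+\xi^2}\dd\rho(v)\right).
\end{equation}
Here $\rho$ is the probability measure proportional to $h_R\dd\sigma$, and $\int(R+v)\dd\rho=R/(d+1)$.

The minimum defining $k(0)$ is attained at $R_{k(0)}=\cosh^2t$, where $d\,t\tanh t=1$. Hence $R-1\geq\sinh^2t\geq1/d$, that is, $R-1\geq R/(d+1)$. By Jensen's inequality, \eqref{dens} is nonnegative. Lemma~\ref{lem:relax} applies to $Q=\kappa\log|w+1|$ and $P=\Psi+Q$, and gives $\kappa_d\leq\kappa$.
\end{proof}

\begin{proof}[Proof of equality for $d\leq2$]
\emph{Step 1: location of a maximizer $X$ of $k$.} For $d=1$, $k(X)=\sqrt{1-X}\,\min_{t>0}\pi\cosh t/(2t)$. Hence
\begin{equation}\label{num1}
X=0,\qquad \kappa=\tfrac\pi2\sinh t_0<2.38,\qquad \Sigma_1(X)=\pi .
\end{equation}
For $d=2$,
\[
\Sigma_R(X)=2\sqrt{R(R-X)}+X\log\frac{(\sqrt R+\sqrt{R-X})^2}{X}.
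\]
Differentiation shows that $\Sigma_R$ is concave and $\Lambda_R$ is convex in $X$. The value $R=1.77$ is the root of \eqref{root} for the parameter $\hat\kappa=2.3348\ldots$. For this $R$ we have, up to $10^{-4}$:
\[
\begin{array}{c|ccc}
X&0.1&0.13&0.2\\\hline
\Sigma_R&3.8616&3.9223&4.0355\\
\Lambda_R&1.6546&1.6777&1.7359
\end{array}
\]
The convex function $\hat\kappa\Lambda_R-\Sigma_R$ is negative at $0.13$ and positive at $0.1$ and $0.2$. So $k(0.13)\geq\hat\kappa$, while $k<\hat\kappa$ outside $[0.1,0.2]$. Extending the two chords of the convex function $2.35\Lambda_R-\Sigma_R$ shows that it is positive on $[0.1,0.2]$. Since $k$ is upper semicontinuous, it has a maximizer $X$, and
\begin{equation}\label{num2}
0.1\leq X\leq0.2,\qquad 2.33<\kappa<2.35,\qquad \Sigma_1(X)\geq\min(\Sigma_1(0.1),\Sigma_1(0.2))>2.26 .
\end{equation}

\emph{Step 2: half-lines.} We claim that
\begin{equation}\label{half}
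\kappa\,g_R(w,-X)\leq\Sigma_R(X)\qquad\text{for }R\geq1,\ \re w=-1 .
\end{equation}
With $R'=(R-X)/(1-X)$ and $r=(1-X)^2/|w+X|^2\in(0,1]$, formula \eqref{green} gives
\[
\cosh g_R(w,-X)=R'\sqrt r+\sqrt{1-rR'(2-R')} .
\]
If $R'\geq3/2$, this is maximal at $r=1$, that is, at $w=-1$. Then \eqref{half} follows from $\kappa=k(X)$.

If $1\leq R'\leq3/2$, the Cauchy--Schwarz inequality gives $g_R(w,-X)\leq\artanh\sqrt{R'/2}$. This bound is convex in $R$, whereas $\Sigma_R(X)$ is concave in $R$ for $d\leq2$. It suffices to compare them at the endpoints. At $R'=3/2$ the bound equals $\Lambda_R(X)$. At $R'=1$ it reads
\begin{equation}\label{g1}
g_1(w,-X)\leq\log(1+\sqrt2)<0.89,
\end{equation}
and $0.89\kappa<\Sigma_1(X)$ by Step 1. This proves \eqref{half}.

\emph{Step 3: general sets.} Let $(P,Q,K)$ be admissible of mass $\nu$. Let $g$ be the Green function of $\mathbb C\setminus K$ with pole $-X$, extended by zero. The Poisson--Jensen inequality gives
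\[
0<(P-Q)(-X)-\sup_K(P-Q)\leq\int g\dd\alpha-\int g\dd\sigma\leq\nu\sup_{\re w=-1}g-\int g\dd\sigma .
\]
It remains to prove that $\kappa g(w)\leq\int g\dd\sigma$ for $w=-1+i\xi$, $\xi>0$.

Take $R$ with $(-\infty,-R]\subset K$, and let $\varpi$ be the harmonic measure of $\mathbb C\setminus K$ at $-X$. Then $g=g_R(\cdot,-X)-\int g_R(\cdot,v)\dd\varpi(v)$. By \eqref{green},
\[
g=\int_0^R\theta(t)h_t\dd t,\qquad \theta(t)=h_t(-X)-\int h_t\dd\varpi .
\]
We have $\theta(t)\leq h_t(-X)$, with equality for $t\leq1$. By Fubini's theorem,
\[
\int_t^R\theta=\frac1\pi\int_t^R\frac{g(-v)}{\sqrt{v-t}}\dd v\geq0 .
\]
So $\int_1^R\psi\theta\geq0$ for every nonnegative nondecreasing $\psi$.

Set $H(t)=h_t(w)$ and $\mathcal S(t)=\kappa H(t)-c_dt^{(d-1)/2}$. For $t=1+\xi\cot\vartheta$ with $0<\vartheta\leq\pi/2$,
\[
H=\xi^{-1/2}\sqrt{\sin\vartheta}\,\cos\tfrac\vartheta2,\qquad
H'=-\tfrac12\xi^{-3/2}(\sin\vartheta)^{3/2}\cos\tfrac{3\vartheta}2 .
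\]
Thus $H$ increases until $\vartheta=\pi/3$ and then decreases, and $H\leq1.14H(1)$.

The function $\mathcal S$ also increases and then decreases on $[1,\infty)$, the first part being possibly empty. This is clear for $d=1$. For $d=2$, consider the range $\vartheta>\pi/3$ where $H'>0$. There $(\log H')'\leq-9/(8\xi)$, so $\kappa\sqrt t\,H'$ decreases if $\xi\leq2$. If $\xi\geq2$, then $\kappa\sqrt t\,H'\leq\frac\kappa2\xi^{-3/2}\sqrt{1+\xi}<1$.

Let $s_0=\min(0,\mathcal S(1))$. Then $\psi=\max(-s_0,-\mathcal S)$ is nonnegative and nondecreasing on $[1,\infty)$, and $\mathcal S+\psi=(\mathcal S-s_0)_+$. Consequently
\begin{equation}\label{final}
\kappa g(w)-\int g\dd\sigma=\int_0^R\mathcal S\theta\leq\kappa g_1(w,-X)-\Sigma_1(X)+\int_1^\infty\frac{(\mathcal S-s_0)_+}{\sqrt{t-X}}\dd t .
\end{equation}
If $s_0=0$, then $\{t\geq1\mid\mathcal S\geq0\}$ is an interval $[1,R_1]$. The right-hand side equals $\kappa g_{R_1}(w,-X)-\Sigma_{R_1}(X)$, which is nonpositive by \eqref{half}.

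If $s_0<0$, then $\kappa H(1)<c_d$ and
\[
\mathcal S(t)-s_0\leq0.14\,\kappa H(1)-c_d\big(t^{(d-1)/2}-1\big).
\]
For $d=1$, we have $H(t)\leq(t-1)^{-1/2}$ and $H(1)=(2\xi)^{-1/2}$. The last integrand in \eqref{final} thus vanishes for $t\geq1+2\xi$, and the integral is at most $0.28\kappa$. By \eqref{num1} and \eqref{g1}, the right-hand side is at most $1.17\kappa-\pi<0$.

For $d=2$, the integrand vanishes for $t\geq1.3$, and the integral is at most $0.28\cdot0.3/\sqrt{0.8}<0.1$. By \eqref{num2} and \eqref{g1}, the right-hand side is at most $0.89\cdot2.35+0.1-2.26<0$.

In all cases $\nu\geq\kappa$, so $\kappa_d=\bar\kappa_d$.
\end{proof}

\end{document}
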